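# Exact or NP-Complete: A Fixed-State Dichotomy for Sharp Counterfactual Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp counterfactual bounds for a Markov chain optimize over response mechanisms shared by two worlds. We study their complexity at a fixed number $N$ of states, for the lower bound on the probability of benefit. The outcome is binary, the query is unconditioned, both worlds follow one transition schedule, and mechanism laws are independent and untied across time. Fix a rational probability vector $\pi$ and let every transition row be a permutation of it. If at least $N-1$ entries of $\pi$ are equal, the pairwise relaxation is always exact. For every other $\pi$, comparing the sharp bound with a threshold is NP-complete, even from a single pair of initial states. Thus three states and any one biased rational coin are hard, as are four states and a fair coin. In every hard case, the sharp function has no polynomial-size representation with polynomial-time evaluation unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For three states with arbitrary rational rows, the bound is computable in time $3^c$ times a polynomial, where $c$ counts layers whose column medians sum to more than one. Under the exponential time hypothesis, no algorithm for that class is subexponential in the horizon. The hardness concerns exact or high-precision values.

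## 1 Introduction

Transition probabilities determine where each state goes, but leave open how the responses of different states are coupled. A sharp counterfactual bound optimizes over one such coupling per time step. The pairwise relaxation gives every pair of states its own coupling and is computed by a Bellman recursion. We ask: *when the number of states is fixed, which transition probabilities allow the sharp bound to be computed efficiently?*

The closest work is Anonymous (2027). It decides equality of the two bounds in polynomial time for every fixed state count. For three states with two successors per row, it computes sharp threshold bounds in time $490^{2r}$ times a polynomial. Here $r$ counts layers that violate certain equalities between probabilities, and $r=0$ when every row is a fair coin. Its hardness result needs a growing state space, and it leaves open a polynomial bound for the whole three-state class.

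**A dichotomy.** We classify chains by the multiset of probabilities in a row, which we call the profile. For binary outcomes and a single rational profile there are only two possibilities (Theorem 1). Either the pairwise bound is always exact, or the sharp bound is NP-complete. In particular, the tractability of three fair states survives neither a change of coin nor a fourth state (Corollary 2). The hard instances use finitely many transition matrices, so the input is just an action schedule in one fixed Markov decision process.

**Limits on compression.** Theorem 9 turns the reduction into lower bounds for arbitrary algorithms and representations. Under standard complexity assumptions, the exponential dependence on $r$ is necessary, and preprocessing cannot produce a compact, efficiently evaluable sharp function.

**Method.** A three-state layer offers at most three useful mechanisms (Section 3). Every hard profile supplies the same three operations on triangles (Section 4). These turn a choice of mechanism into the sign of a small charge on a line (Section 5). The sharp bound then records a minimum interaction energy, and suitable clusters of charges encode Subset Sum (Section 6).

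## 2 Shared mechanisms and row profiles

**Model.** Let $[N]=\{0,\dots,N-1\}$. A *chain* is a sequence of rational stochastic matrices $P_0,\dots,P_{n-1}$ on $[N]$, called *layers*. A *response law* $q$ for a layer $P$ is the law of a random map $F:[N]\to[N]$ with $\Pr(F(i)=k)=P_{ik}$. Its backup of a pair cost $v$ is
$$[K(q)v](i,j)=\mathbb E\,v(F(i),F(j)).$$
A *word* chooses one law for each layer. The maps are independent across time and shared by both worlds.

Let $h:[N]\to\{0,1\}$ be the outcome and put $g(i,j)=\mathbf 1\{h(i)=1,\ h(j)=0\}$. An *entrance* $d$ is a rational distribution on ordered pairs of initial states. The sharp lower bound is
$$L(d)=\min_{q_0,\dots,q_{n-1}}d^{T}K(q_0)\cdots K(q_{n-1})g. \tag{1}$$
For a point entrance, this is the sharp lower bound on the probability of necessity and sufficiency along an unconfounded chain of mediators.

Let $[T_Pv](i,j)$ be the least expected cost over couplings of rows $i$ and $j$, with zero on the diagonal. The *pairwise bound* is $L_{\rm pair}(d)=d^TT_{P_0}\cdots T_{P_{n-1}}g\le L(d)$. Write $B$ for the input bit length.

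**Profiles.** A *$\pi$-chain* has every row of every layer equal to a permutation of the probability vector $\pi$. Call $\pi$ *simple* if at least $N-1$ of its entries are equal.

**Theorem 1 (Profile dichotomy).** *Fix $N\ge2$ and a rational probability vector $\pi$ on $[N]$.*

1. *If $\pi$ is simple, then for every $\pi$-chain, binary outcome and entrance,*
$$L(d)=L_{\rm pair}(d)=\sum_{i,j}d_{ij}\,(f(i)-f(j))_+,\qquad f=P_0\cdots P_{n-1}h.$$
2. *If $\pi$ is not simple, deciding $L(d)\le\theta$ for a supplied $\pi$-chain and rational $\theta$ is NP-complete. This holds even when $h$ is the indicator of state $1$ and $d$ is the point mass on $(1,2)$. Moreover, $L(d)>L_{\rm pair}(d)$ for some $\pi$-chain and entrance.*

Positivity does not help: $(1/2,1/3,1/6)$ is a hard profile.

**Corollary 2 (Coins).** *Fix $N\ge 2$ and a rational $p\in(0,1/2]$. Let every row have two successors, with probabilities $p$ and $1-p$. Allow any terminal event $\{h(i)-h(j)\ge\eta\}$ with rational $h:[N]\to[0,1]$ and $\eta>0$. Deciding $L(d)\le\theta$ is in P if $N=2$ or $(N,p)=(3,1/2)$, and is NP-complete otherwise.*

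*Proof.* The two listed cases are exactly the simple profiles $(1-p,p,0,\dots,0)$. For nonbinary $h$ we use two results of Anonymous (2027). Their Proposition 16 gives $L=L_{\rm pair}$ for two states, and their Theorem 4 with $r=0$ gives polynomial time for three fair states. The other cases follow from Theorem 1 and the membership argument below. □

**Membership in NP.** The objective in (1) is affine in each law, so some optimal word consists of vertices of the response polytopes. For fixed $N$, these vertices have polynomial bit length, and a word can be evaluated in polynomial time. This holds for every rational terminal cost.

**From benefit to disagreement.** Write $\nabla f(i,j)=f(i)-f(j)$, so that $g=(|\nabla h|+\nabla h)/2$. Every coupling backs up $\nabla f$ to $\nabla(Pf)$. Hence
$$L=\tfrac12(\Lambda+\tau),\qquad L_{\rm pair}=\tfrac12(\Lambda_{\rm pair}+\tau),\qquad \tau=d^T\nabla(P_0\cdots P_{n-1}h), \tag{2}$$
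where $\Lambda$ and $\Lambda_{\rm pair}$ are the two bounds for the terminal cost $|\nabla h|$. The number $\tau$ is computable in polynomial time, and $|\tau|\le\Lambda$. The cost $|\nabla h|$ is a pseudometric, and both $K(q)$ and $T_P$ preserve pseudometrics.

*Proof of Theorem 1(1).* Each row has the form $b\mathbf 1+(a-b)e_{m(i)}$. If $f$ takes at most two values, so does $Pf$, because $Pf(i)=b\sum_kf(k)+(a-b)f(m(i))$. Order the states by $f$ and generate all rows as quantiles of one uniform variable. For each pair, $f(F(i))-f(F(j))$ then has one sign almost surely, so $K(q)|\nabla f|=|\nabla Pf|$. By Jensen's inequality, no pair coupling does better. Backward induction and (2) give the formula. □

## 3 Three choices for each three-state layer

For a pseudometric $D$ on $\{0,1,2\}$, let $D_k$ be the distance between the two states other than $k$. With $\{i,j,k\}=\{0,1,2\}$, put $u_k=(D_i+D_j-D_k)/2\ge0$. Then
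$$D(a,b)=\sum_ku_k\,\big|\mathbf 1\{a=k\}-\mathbf 1\{b=k\}\big|. \tag{3}$$

For a $3\times3$ layer $P$, let $\mu_k$ be the median of column $k$. Let $o(k)$ be a row where that column takes its minimum $\nu_k$. Define
$$\delta=\Big(\sum_k\mu_k-1\Big)_+,\qquad [WD](i,j)=\sum_ku_k\,|P_{ik}-P_{jk}|.$$
Let $W^kD$ be $WD$ with $2\delta u_k$ added to the distance between the two rows other than $o(k)$. The layer is a *conflict layer* if $\delta>0$.

**Lemma 3 (Three-state normal form).** *For each $k$, some response law backs up every pseudometric $D$ to $W^kD$. For each response law $q$, there is a probability vector $\lambda$ with $K(q)D\ge\sum_k\lambda_kW^kD$ for every pseudometric $D$. If $\delta=0$, one law attains $T_PD=WD$ on all pairs.*

*Proof.* Put $e_{ijk}=\min(P_{ik},P_{jk})-\Pr(F(i)=F(j)=k)\ge0$. By (3),
$$[K(q)D](i,j)=[WD](i,j)+2\sum_ku_ke_{ijk}. \tag{4}$$
The same identity holds for a coupling of only two rows, so $T_PD\ge WD$.

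Let $e_k$ be $e_{ijk}$ for the pair that avoids $o(k)$. The event that both of those rows go to $k$ has probability $\mu_k-e_k$. The three events are disjoint, since each involves two of the three rows. Thus $\sum_ke_k\ge\delta$. Taking $\lambda$ proportional to $(e_k)$, or arbitrary if all $e_k$ vanish, proves the lower bound.

For attainment, we first show that $\delta\le\mu_k-\nu_k$. Let $i=o(k)$. If $P_{il}\ge\mu_l$ for both $l\ne k$, then $\sum_l\mu_l-1=\sum_l(\mu_l-P_{il})\le\mu_k-\nu_k$. Otherwise row $i$ is minimal in two columns. One of the other rows is then at least the median in all three columns, so $\delta=0$.

Now choose disjoint events $A_l$ of probabilities $\mu_l-\delta\mathbf 1\{l=k\}$. On $A_l$, send both rows other than $o(l)$ to $l$. On a subevent of probability $\nu_l$, send row $o(l)$ there too. No marginal is exceeded, so each row can be completed to its prescribed distribution. All the terms $e_{ijl}$ vanish except $e_k\le\delta$, and $\sum_le_l\ge\delta$ forces $e_k=\delta$. Equation (4) gives $W^kD$. □

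**Corollary 4 (Exact algorithm).** *For a binary outcome and arbitrary rational three-state layers, $c$ of which are conflict layers, $L(d)$ and an attaining word can be computed in time $3^c\,\mathrm{poly}(B)$.*

*Proof.* Backups are linear and monotone. By backward induction, every word's value dominates a convex combination of the values of the $3^c$ words from Lemma 3. Enumerate these words and apply (2). □

## 4 Three operations common to all nonsimple profiles

Fix a nonsimple $\pi$, so that $N\ge3$. Implicit constants may depend on $\pi$. For a pseudometric $D$ on $[N]$, let $\underline D=(D_0,D_1,D_2)^T$ be its restriction to $\{0,1,2\}$.

**Modules.** A *module* with *menu* $\mathcal M$, a finite set of nonnegative $3\times3$ matrices, is a $\pi$-chain with a known rational scale $\kappa>0$. For every terminal pseudometric $D$ it must satisfy two conditions.

- Every word's backup $D'$ obeys $\underline D'\ge\kappa\bar M\underline D$ for some $\bar M\in\operatorname{conv}\mathcal M$.
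- For each $M\in\mathcal M$, some word gives $\underline D'=\kappa M\underline D$.

Concatenating modules multiplies their scales and their menus, with the earlier module on the left. For an entrance supported on $\{0,1,2\}^2$, the value $\Lambda$ is therefore a minimum over products of menu matrices. We suppress scales, which are the same for all words.

Relabelling the states conjugates a menu. Permuting the first three rows of the first layer permutes the output. Both changes preserve $\pi$-chains.

For $\{i,j,k\}=\{0,1,2\}$ and $s\ge 1$, define a *stretch* and a *flattening*:
$$E^s_{ij}:\ D_i\mapsto sD_i,\quad D_j\mapsto D_j+(s-1)D_i;\qquad\qquad \Phi_k:\ D_k\mapsto D_i+D_j.$$
Unlisted coordinates are unchanged. We have $E^s_{ij}E^{s'}_{ij}=E^{ss'}_{ij}$ and $\Phi_k^2=\Phi_k$. Both operations preserve pseudometrics, and $\Phi_k\underline D\ge\underline D$ on them.

**Lemma 5 (Common operations).** *There are rationals $s>1$ and $\rho\ge1$, depending only on $\pi$, such that the following menus have modules of bounded length for every labelling $i,j,k$:*
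$$\{E^s_{ij}\},\qquad\{\Phi_k\},\qquad\big\{\Phi_iE^{\rho s}_{ij},\ \ \Phi_jE^{\rho s}_{ij},\ \ E^\rho_{ij}\Phi_kE^s_{ij}\big\}.$$

Appendix A gives the layers. We call the third module the *$ij$-fork*. The rest of the reduction uses nothing else about $\pi$.

## 5 From a mechanism choice to a signed charge

**Lines.** A *line* is a triple with $D_0=D_1+D_2$, recorded as $x=(D_1,D_2)^T$. A module that sends lines to lines has a menu of $2\times2$ matrices. Put
$$U(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix},\quad V(t)=U(t)^T,\quad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
On lines, $E^s_{10}$ acts as $\Delta=\operatorname{diag}(s,1)$, and $E^s_{20}$ acts as $s\Delta^{-1}$. Applying $\Phi_1$ and then exchanging output states $0$ and $1$ gives $U(1)$.

For integers $c_i\ge0$,
$$U\Big(\sum_{i=0}^bc_is^{-i}\Big)=U(1)^{c_0}\Delta^{-1}U(1)^{c_1}\cdots\Delta^{-1}U(1)^{c_b}\Delta^b. \tag{5}$$
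Greedy base-$s$ expansion has bounded digits. It therefore approximates any $t\in[0,1]$ from below, within $s^{-b}$, using $O(b)$ layers. The same holds for $V(t)$ by symmetry.

Until the rounding step in Section 6, we allow *ideal shears* $U(t)$ and $V(t)$ with real $t\in(0,1]$. Direct multiplication gives
$$e^{yX}=U(\tanh\tfrac y2)\,V(\sinh y)\,U(\tanh\tfrac y2),\qquad U(t)ZU(t)=Z,\qquad e^{yX}Ze^{yX}=Z. \tag{6}$$

**Lemma 6 (Charge module).** *Let $m$ be large and $w=1/(\rho s^m-1)$. Using $O(m)$ layers and two ideal shears with parameter $\Omega(\sqrt w)$, one obtains a menu on lines consisting of*
$$e^{\varphi X/2}(I+\sigma wZ)\,e^{\varphi X/2}\qquad(\sigma=\pm1)$$
*and one further matrix $A'$. Here $0<\varphi=O(\sqrt w)$. All three matrices are entrywise at least $I$, and $A'_{12}=\Omega(w^{-1/2})$.*

*Proof.* Put $S=\rho s^m$. We list the operations in the order in which they act on the continuation, which is backward in time.

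*Choosing.* Apply $m-1$ stretches $E^s_{21}$ and then the $21$-fork. The line $x$ becomes one of
$$\begin{aligned}
&\big(x_1+x_2,\ \ x_1+(S-1)x_2,\ \ 2x_1+Sx_2\big),\\
&\big(x_1+x_2,\ \ x_1+(S+1)x_2,\ \ Sx_2\big),\\
&\big(x_1+(2s^m-1)x_2,\ \ x_1+(S-1)x_2,\ \ Sx_2\big).
\end{aligned}$$

*Returning to a line.* Apply $m-1$ stretches $E^s_{02}$, the $02$-fork and $\Phi_0$. Since flattening never decreases a pseudometric, all three outcomes dominate that of $\Phi_0E^S_{02}$, and one equals it. The other two can be dropped. After exchanging output states $1$ and $2$, the resulting line is $(D_2+(S-1)D_0,\ D_1)$.

Substituting the three triples and dividing by $S-1$ gives the menu
$$A_\pm=U(1)V(w)U(1)\pm wZ=\begin{pmatrix}1+w\pm w&2+w\\ w&1+w\mp w\end{pmatrix},\qquad A_*=\begin{pmatrix}1&2s^m+w\\ w&1\end{pmatrix}. \tag{7}$$

*Balancing.* Let $\chi$ be the least power of $s$ with $\chi^2\ge4/w$. Conjugation by $\operatorname{diag}(1,\chi)$ costs $O(m)$ layers and turns $A_\pm$ into $U(1/\chi)V(\chi w)U(1/\chi)\pm wZ$.

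Define $\varphi$ by $\sinh\varphi=\chi w\le2s\sqrt w$, which is at most $1$ for large $m$. Then $\tanh(\varphi/2)\ge\chi w/3\ge4/(3\chi)$. Hence $t=\tanh(\varphi/2)-1/\chi$ lies in $[1/(3\chi),1]$.

Multiply on both sides by $U(t)$. By (6), the two matrices become $e^{\varphi X}\pm wZ=e^{\varphi X/2}(I\pm wZ)e^{\varphi X/2}$. The image $A'$ of $A_*$ has upper right entry at least $2s^m/\chi=\Omega(w^{-1/2})$. Every matrix in (7) is entrywise at least $I$, and these operations preserve that property. □

**A strict gap.** Let $h$ be the indicator of state $1$. Its disagreement cost is the line $(0,1)^T$, which a final module $U(1)$ turns into $\mathbf 1=(1,1)^T$. Prepend the module (7), with $m$ large enough that $s^m\ge1+w$. Then
$$A_+\mathbf 1=(3+3w,\ 1+w)^T,\qquad A_-\mathbf 1=(3+w,\ 1+3w)^T,$$
and $A_*\mathbf 1$ has coordinate sum at least $4+4w$. Give the pairs $(0,2)$ and $(0,1)$ equal entrance mass. Up to the common scale, $\Lambda=2+2w$. The pairwise bound is linear in $d$ and is at most $\Lambda$ at each point mass, so $\Lambda_{\rm pair}\le2+w$. This proves the last sentence of Theorem 1(2).

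## 6 Sharp bounds as minimum energies

We use Subset Sum in signed form. The input consists of positive integers $a_1,\dots,a_\ell$, with $\ell\ge2$ and sum $A$, and an integer $a_0$ with $|a_0|\le A$. The question is whether
$$a_0+\sum_{i=1}^\ell\varepsilon_ia_i=0\qquad\text{for some }\varepsilon\in\{\pm1\}^\ell. \tag{8}$$
A usual target $b\in[0,A]$ corresponds to $a_0=A-2b$. The case $a_0=0$ is Partition, which is NP-complete (Karp, 1972).

**Encoding weights by positions.** Lemma 6 offers only a sparse set of charge sizes, so we store the integers $a_i$ in distances. Write $s=s_1/s_2$ in lowest terms, so $s_1\ge2$. Put
$$H=2s_1s_2\ell,\qquad \gamma=\frac1{64\ell A^2},\qquad \beta=\frac{\gamma^2}{100H^4A},\qquad \sinh^2b_i=\frac{\beta a_i}{4s_2},\quad b_i>0.$$
Cluster $i$ contains $s_2$ *heavy* charges $\pm s_1$ and $s_1$ *light* charges $\pm s_2$. Two light charges sit at $i\gamma-b_i$ and $i\gamma+b_i$. All its other charges sit at $i\gamma$. A fixed charge $\beta a_0$ sits at $0$.

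For a choice $\sigma$ of all the signs, let $\bar z_a$ and $\bar y_a$ be the charges and positions. Their energy is
$$\mathcal E(\sigma)=\sum_{a,b}\bar z_a\bar z_b\,e^{-2|\bar y_a-\bar y_b|}.$$

**Lemma 7 (Energy gap).** *There is an explicit number $\mathcal E_0$ such that $\min_\sigma\mathcal E\le\mathcal E_0+\beta^2/8$ if (8) holds, and $\min_\sigma\mathcal E\ge\mathcal E_0+7\beta^2/8$ otherwise.*

Appendix B gives the proof. A minimizer makes each cluster neutral, which leaves it one free sign $\varepsilon_i$. From outside, the cluster then acts as a single charge $\beta\varepsilon_ia_i$.

For $|\zeta|\le1/2$, let $d_\zeta$ give mass $(1+\zeta)/2$ to the pair $(0,2)$ and mass $(1-\zeta)/2$ to $(0,1)$.

**Proposition 8 (Reduction).** *Given $a_1,\dots,a_\ell$, one can construct in polynomial time a $\pi$-chain of length $O(\ell\log A)$, with $h$ the indicator of state $1$, and a rational $\epsilon\ge A^{-O(1)}$. Given also $a_0$, one can compute rationals $\zeta$ and $\theta'>0$ in polynomial time such that*
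$$\Lambda(d_\zeta)\le(1-\epsilon)\theta'\ \text{ if (8) holds},\qquad \Lambda(d_\zeta)\ge(1+\epsilon)\theta'\ \text{ otherwise}.$$
*The chain does not depend on $a_0$, and $\zeta=0$ when $a_0=0$.*

*Proof.* Let $m$ be least with $\omega:=1/(s_1\rho s^m)\le\beta^4/(C_0\ell^8)$, where $C_0$ is a sufficiently large constant depending on $\pi$. Since $\ell\le A$, we have $m=O(\log A)$ and $\omega\ge A^{-O(1)}$.

*The chain.* List the cluster charges by increasing position. Use Lemma 6 with index $m$ for a heavy charge and index $m+1$ for a light one. Their sizes $w$ are $s_1\omega(1+O(\omega))$ and $s_2\omega(1+O(\omega))$, respectively. For each positive gap $y$ between consecutive positions, starting from $0$, insert $e^{yX}$ by (6). End with $U(1)$, and take $\zeta=\omega\beta a_0$.

*Words that avoid $A'$.* The row vector of the entrance is $\frac12\mathbf 1^T(I+\zeta Z)$. Such a word therefore has value
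$$J(\sigma)=\tfrac12\mathbf 1^T(I+z_0Z)\,e^{(y_1-y_0)X}(I+z_1Z)\cdots(I+z_MZ)\,e^{(Y-y_M)X}\,\mathbf 1.$$
Here $M=O(\ell)$, $y_0=0$, and
$$z_a=\omega\bar z_a(1+O(\omega)),\qquad y_a=\bar y_a+O(\ell\sqrt\omega),\qquad 0\le Y\le1.$$
The position errors are the accumulated lengths $\varphi$ from Lemma 6. The numbers $|z_a|$, $y_a$ and $Y$ do not depend on $\sigma$.

The vectors $\mathbf 1$ and $Z\mathbf 1$ are orthogonal eigenvectors of $X$, with eigenvalues $1$ and $-1$, and $Z$ exchanges them. Expand the product in the $z_a$. Terms of odd degree vanish. A term of even degree is $e^Y$ times its product of charges times a factor in $(0,1]$. Since $\sum_a|z_a|\le1$,
$$J(\sigma)=e^Y\Big[1+\sum_{a<b}z_az_b\,e^{-2(y_b-y_a)}+R\Big],\qquad |R|\le\Big(\sum_a|z_a|\Big)^4.$$
In particular $J(\sigma)\le e\cosh1<5$. Put $C=1-\frac12\sum_az_a^2$. As $\sum_a|\bar z_a|=O(\ell)$, the estimates above give
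$$J(\sigma)=e^Y\Big[C+\tfrac12\omega^2\big(\mathcal E(\sigma)+O(\ell^4\sqrt\omega)\big)\Big]. \tag{9}$$
For large $C_0$, the term $O(\ell^4\sqrt\omega)$ has absolute value at most $\beta^2/8$.

*Words that use $A'$.* Every factor is entrywise at least $I$. A word containing $A'$ therefore has value at least $A'_{12}/4=\Omega(\omega^{-1/2})$. This exceeds $5$ for large $C_0$, so the word is not optimal.

*The threshold.* Set $\Theta=e^Y[C+\frac12\omega^2(\mathcal E_0+\beta^2/2)]$, which lies in $[1/2,4]$. By (9) and Lemma 7, the minimum value is at most $\Theta-\omega^2\beta^2/8$ when (8) holds. Otherwise it is at least $\Theta+\omega^2\beta^2/8$.

*Rounding.* There are $O(\ell)$ ideal shears, each with a parameter $t\in[A^{-O(1)},1]$. Use (5) to replace $t$ by a number in $[(1-\xi)t,t]$. By nonnegativity, every word's value is multiplied by a factor in $[(1-\xi)^{O(\ell)},1]$. A choice $\xi=A^{-O(1)}$ changes the minimum by at most $\omega^2\beta^2/32$, at a cost of $O(\log A)$ layers per shear.

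Compute a rational $\tilde\Theta$ within $\omega^2\beta^2/32$ of $\Theta$. These computations evaluate elementary functions to $O(\log A)$ bits. Finally, let $\theta'$ be $\tilde\Theta$ times the known total scale, and take $\epsilon=\omega^2\beta^2/80$. □

*Proof of Theorem 1(2).* Apply Proposition 8 to Partition. Every menu product ends in a line, so the point entrance $(1,2)$ has value $x_1+x_2$, exactly twice the value at $d_0$. Equation (2) converts the threshold for $\Lambda$ into one for $L$. Membership in NP and the strict gap were proved above. □

## 7 Boundaries for algorithms and representations

A *compact representation* of a chain's sharp function is a string of length polynomial in the chain's encoding, from which a fixed polynomial-time algorithm computes $L(d)$ for every rational entrance. Its form and the time used to construct it are unrestricted. ETH denotes the exponential time hypothesis.

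**Theorem 9 (Limits of compression).** *Consider binary outcomes.*

1. *For every nonsimple rational $\pi$, if all $\pi$-chains have compact representations, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
2. *For every nonsimple rational $\pi$, under ETH no algorithm computes $L(d)$ on $\pi$-chains within a supplied relative error $\epsilon$ in time $(1/\epsilon)^{o(1)}\mathrm{poly}(B)$.*
3. *Consider three-state chains in which every row has exactly two successors, with arbitrary rational probabilities. Under ETH, no algorithm computes $L(d)$ in time $2^{o(n)}\mathrm{poly}(B)$.*

Both $c$ and $r$ are at most $n$. Part 3 thus shows that Corollary 4 and the bound $2^{O(r)}\mathrm{poly}(B)$ of Anonymous (2027) are optimal under ETH, up to the constant in the exponent.

*Proof.* (1) We encode Independent Set on $v$ vertices with weights that depend only on $v$. Use one base-5 digit for each unordered pair of vertices, and one leading counter. A vertex contributes $1$ to the counter and to every pair containing it. Each pair also has two slack items, each contributing $1$ to its digit. No pair digit can carry.

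Give the target the counter value $K\le v$, digit $1$ at each edge and digit $2$ at each nonedge. A subset reaches this target exactly when the graph has an independent set of size $K$. Proposition 8 now gives one chain for each $v$, with the graph encoded only in the entrance and threshold. A compact representation of that chain is polynomial advice for Independent Set.

(2) Under ETH, Subset Sum with $\ell$ items of $O(\ell)$ bits has no $2^{o(\ell)}$ algorithm. This follows from sparsification (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT, which uses linearly many items and digits. On these instances Proposition 8 has $B=\mathrm{poly}(\ell)$ and $\epsilon\ge2^{-O(\ell)}$. Since $L\le\Lambda$, computing $L$ within relative error $\epsilon/8$ decides (8).

(3) With arbitrary coins, a stretch by any rational $t>1$ is the single layer $P^{S}$ of Appendix A.2 with $p=(t-1)/(2t-1)$. Use $p=1/3$ for flattening and $p=1/2$ for the conflict layer. This gives Lemma 5 with $s=2$ and $\rho=1$. Each run of equal stretches merges into one layer. Each rounded shear takes boundedly many layers, because $U(t)=\operatorname{diag}(t,1)U(1)\operatorname{diag}(1/t,1)$. The chain of Proposition 8 now has length $O(\ell)$, and the ETH bound in (2) applies. □

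## 8 Related work and scope

**Counterfactual bounds.** Optimization over response functions goes back to Balke & Pearl (1994). Haugh & Singal (2023) apply it to dynamic models. Model (1) and the question studied here come from Anonymous (2027). Dawid et al. (2024) solve binary mediator chains, and Theorem 1(1) is an elementary extension of their lower bound by the standard quantile coupling. Qi & Xiong (2026) solve a three-state mediator followed by a binary chain, and also use identity (2).

**Three-way couplings.** Makur & Singh (2023, Theorem 4 and Proposition 1) identify the median sum as the obstruction to an extremal coupling of three distributions. The attaining law in Lemma 3 is a variant of their construction. Anonymous (2027, Proposition 18) reduces one particular layer to three operators. Lemma 3 does so for every layer, in the form needed for composition.

**Earlier hardness.** The MAX-CUT reduction of Anonymous (2027), which builds on Altschuler & Boix-Adserà (2021), has a growing state count. Mauá et al. (2014) prove hardness for credal trees with small variables, and Zaffalon et al. (2024, Theorem 3) prove it for partially specified causal models on polytrees. In those problems the input supplies the uncertainty sets or structural equations. Here every mechanism with the given marginals is allowed, so the reduction must create its choices from conflicts between couplings.

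The quadratic form in (9) belongs to the family of half-products, whose minimization is NP-hard (Badics & Boros, 1998). Moving an instance into the target to defeat preprocessing follows Bruck & Naor (1990) and Lobstein (1990).

**Scope.** The results concern the lower endpoint of an unconditioned query with untied laws. A family of profiles is hard if it contains a nonsimple rational one; we do not classify mixtures of different simple profiles. We make no claim of additive inapproximability. For fixed $N$, the pair process is a credal network of bounded treewidth and cardinality, a class with a fully polynomial approximation scheme (Mauá et al., 2011). Theorem 9(2) shows that, under ETH, polynomial dependence on $1/\epsilon$ cannot be avoided.

## A Construction of the three modules

This appendix proves Lemma 5. One labelling of each module suffices.

### A.1 Removing common mass

A nonsimple $\pi$ falls into one of two cases.

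- It has three distinct values $v_1>v_2>v_3$. Put $N_0=3$, $v=v_3$, $\alpha=v_1+v_2-2v_3$ and $p=(v_2-v_3)/\alpha\in(0,1/2)$.
- It has only two values $v_1>v_2$, each occurring at least twice. Put $N_0=4$, $v=v_2$, $\alpha=2(v_1-v_2)$ and $p=1/2$.

Let $\nu$ give mass $v$ to each state of $[N_0]$, and place the $N-N_0$ unused entries of $\pi$ on the remaining states. Its total mass is $1-\alpha$. If a distribution $P_i$ puts masses $p$ and $1-p$ on two states of $[N_0]$, then $\nu+\alpha P_i$ is a permutation of $\pi$.

We *pad* a layer $P$ of such rows by using $\nu+\alpha P_i$ for $i<N_0$ and copying row $0$ for $i\ge N_0$. A law for $P$ lifts as follows. With probability $\alpha$, use it, with the extra rows following row $0$. Otherwise send all states to one common state, drawn in proportion to $\nu$. On pseudometrics, this multiplies the backup on $[N_0]$ by $\alpha$.

Padding also multiplies the pairwise backup on $[N_0]$ by $\alpha$. Indeed, by Kantorovich–Rubinstein duality, transport cost depends only on the difference of the two rows, and a 1-Lipschitz function on $[N_0]$ extends to $[N]$. Two consequences follow.

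1. Suppose that, for every pseudometric, a word of an unpadded chain attains the pairwise backup $\kappa M\underline D$ on $\{0,1,2\}$. Then the padded chain is a module with menu $\{M\}$.
2. Call a layer *rigid* if one law attains its pairwise backup on all pairs, for all pseudometrics. Padding preserves rigidity. The attaining law is coordinatewise optimal, so we may assume it is used. In its backup, every extra state is at distance zero from state $0$.

### A.2 Three distinct values

Put $s=(1-p)/(1-2p)$ and $\rho=(1-p)/p$. Consider
$$P^{S}=\begin{pmatrix}1-p&p&0\\p&1-p&0\\0&p&1-p\end{pmatrix},\quad
P^{F}=\begin{pmatrix}p&1-p&0\\1-p&p&0\\0&1-p&p\end{pmatrix},\quad
P^{C}=\begin{pmatrix}0&1-p&p\\1-p&0&p\\1-p&p&0\end{pmatrix}.$$
Their median sums are $2p$, $1$ and $1+p$. By Lemma 3, the first two layers are rigid.

For $P^S$,
$$W\underline D=\big((1-2p)D_0+pD_1,\ (1-p)D_1,\ (1-2p)D_2\big)=(1-2p)E^s_{10}\underline D.$$
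This is a stretch.

For $P^F$,
$$W\underline D=\big(pD_1+(1-2p)D_2,\ pD_1,\ (1-2p)D_2\big).$$
Composing it with its relabelling under $1\leftrightarrow2$ gives $p(1-2p)\Phi_0$. This is a flattening.

For $P^C$, we have $\delta=p$, $o(k)=k$ and $W=pE^\rho_{21}$. Adding $2pu_k=p(D_i+D_j-D_k)$ to coordinate $k$ gives
$$W^2=p\,\Phi_2E^\rho_{21},\qquad W^1=p\,\Phi_1E^\rho_{21},\qquad W^0=p\,E^\rho_{21}\Phi_0. \tag{10}$$
These formulas also hold at $p=1/2$, where $\rho=1$.

For the fork, let padded $P^C$ be followed in time by the rigid stretch layer for $E^s_{21}$. In the continuation seen by $P^C$, the extra states are at distance zero from state $0$, so we may merge them with it. The first three rows then form a $3\times3$ layer $\alpha P^C+\mathbf 1\bar\nu^T$, where $\bar\nu$ is the merged measure. Every law of the padded layer induces a law of this layer, and every law of this layer lifts.

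The merged layer has the same minimizing rows as $P^C$. Its row differences and its $\delta$ are multiplied by $\alpha$. Lemma 3 and (10) therefore give the fork menu.

### A.3 Two repeated values

Here $s=2$ and $\rho=1$. We specify a fair layer by the supports of its rows. When only three are listed, row $3$ copies row $0$. Each displayed law is uniform on two maps, written as lists of images. Every layer contributes a factor $1/2$, which we omit.

**A copying layer.** Let $P^0=(\{0,3\},\{1,3\},\{2,3\},\{0,3\})$. The maps $(0,1,2,0)$ and $(3,3,3,3)$ attain every pairwise cost, so $P^0$ is rigid. Its backup preserves the triangle and puts state $3$ at distance zero from state $0$. Write $x=D(0,1)$, $y=D(0,2)$ and $z=D(1,2)$.

**Flattening.** Precede $P^0$ by $(\{0,1\},\{0,3\},\{1,2\})$. The pairwise costs on $01$, $02$ and $12$ are $x$, $y$ and $x+y$. The maps $(0,0,2)$ and $(1,3,1)$ attain all three. This gives $\Phi_0$.

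**Stretching.** Precede $P^0$ by $P^1=(\{0,3\},\{0,1\},\{0,2\},\{1,2\})$. Its pairwise costs are:

| pair | 01 | 02 | 03 | 12 | 23 | 13 |
|---|---|---|---|---|---|---|
| cost | $x$ | $y$ | $x+y$ | $z$ | $x$ | $y$ |

The maps $(0,0,0,1)$ and $(3,1,2,2)$ attain the first five.

Precede $P^1$ by $(\{0,2\},\{1,3\},\{2,3\})$. The pairwise costs on $01$, $02$ and $12$ are now
$$\min(2x,\ x+y+z)=2x,\qquad x+y,\qquad z.$$
The maps $(0,1,2)$ and $(2,3,3)$ attain all three and never use the pair $13$. The three-layer word therefore attains the pairwise backup, which is $E^2_{21}$.

**Forking.** Let $P^C$ with $p=1/2$ be followed by $P^0$. State $3$ and all extra states can then be merged with state $0$. The argument of Appendix A.2 gives the menu $\{\Phi_0,\Phi_1,\Phi_2\}$. Appending the stretch module gives the fork. □

## B Proof of the energy gap

**Neutral clusters have two states.** Let $u$ and $v$ be the sums of the heavy and light signs in a cluster. The cluster is neutral when $s_1u+s_2v=0$. Since $s_1,s_2$ are coprime, $|u|\le s_2$ and $|v|\le s_1$, this forces $(u,v)=t(-s_2,s_1)$ with $t\in\{0,\pm1\}$. The case $t=0$ would require both $s_1$ and $s_2$ to be even. Thus all light charges share a sign $\varepsilon_i$, and all heavy charges have the opposite sign.

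**Minimizers are neutral.** We have $b_i\le\frac12\sqrt{\beta A}=\gamma/(20H^2)$, so the clusters occupy disjoint intervals. Their total absolute charge is $H$. Move every cluster charge to its centre and delete the charge at $0$. This changes the energy by at most
$$2\sqrt{\beta A}\,H^2+2\beta AH+(\beta A)^2\le5\sqrt{\beta A}\,H^2=\gamma/2.$$

Let $Q_i\in\mathbb Z$ be the net charge of cluster $i$. Put $\lambda=e^{-2\gamma}$ and $G_i=\sum_{j\le i}\lambda^{i-j}Q_j$. The modified energy is
$$\sum_{i,j}Q_iQ_j\lambda^{|i-j|}=(1-\lambda^2)\sum_{i<\ell}G_i^2+G_\ell^2.$$
It is zero when every cluster is neutral. Otherwise the first nonneutral cluster has $|G_i|\ge1$, and the modified energy is at least $1-e^{-4\gamma}\ge2\gamma$. Hence $\mathcal E\le\gamma/2$ when all clusters are neutral, and $\mathcal E\ge3\gamma/2$ in every other case.

**Neutral clusters encode the weights.** For a neutral cluster and either sign in the exponent,
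$$\sum_{a\in\text{cluster }i}\bar z_a\,e^{\pm2(\bar y_a-i\gamma)}=\varepsilon_is_2\,(2\cosh2b_i-2)=\beta\varepsilon_ia_i.$$
The kernel factorizes between disjoint intervals. The cluster therefore interacts with everything outside it as a point charge $\beta\varepsilon_ia_i$ at $i\gamma$. Its internal energy $\mathcal E_i$ does not depend on $\varepsilon_i$.

Put $\varepsilon_0=1$ and $\mathcal E_0=\sum_{i=1}^\ell(\mathcal E_i-\beta^2a_i^2)$. Then
$$\mathcal E=\mathcal E_0+\beta^2\sum_{i,j=0}^\ell\varepsilon_i\varepsilon_ja_ia_j\,e^{-2\gamma|i-j|}.$$
The double sum differs from $(a_0+\sum_{i\ge1}\varepsilon_ia_i)^2$ by at most $2\gamma\ell(2A)^2=1/8$. That square is zero for a solution of (8) and at least one otherwise. This proves Lemma 7. □
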